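\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\Mw}{M^{\mathrm w}_v}
\newcommand{\Mc}{M^{\mathrm c}_v}
\newcommand{\Elim}{\textnormal{\textsc{Eliminate}}}

\title{A Tight $2^{\Theta(\sqrt{\log T})}$ Bound on the ERM-Oracle Complexity\\ of Transductive Online Learning for Unknown VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attias, Hanneke and Ramaswami (NeurIPS 2025) showed that a randomized learner can predict a threshold on an unknown order of $T$ instances with $O(\log T)$ mistakes and ERM calls, and Li (2026) showed that a deterministic learner cannot. We determine what happens for an arbitrary unknown class of fixed VC dimension $v$. With a weighted ERM oracle and $v\ge2$, the minimax number of mistakes plus calls is $2^{\Theta(\sqrt{\log T})}$. Thus $T^{o(1)}$ calls and mistakes suffice for every VC class, while polylogarithmically many calls force $T^{1-o(1)}$ mistakes already in dimension two. We obtain the whole tradeoff up to constants in the exponent. With $Q\le T$ calls the optimal mistake bound is $T\cdot2^{-\Theta(\log^2Q)}$ below a budget of $2^{\Theta(\sqrt{\log T})}$, and $2^{\Theta(\log T/\log Q+\log\log T)}$ above it. With a consistency-type ERM oracle it is $T/Q^{1-o(1)}$. Deterministic learners need total cost $\Omega(\sqrt T)$ and $\Omega(T)$ at the two interfaces. For the consistency-type oracle it follows that randomization changes the order of the total cost of a hereditary family exactly when the family has bounded VC dimension and unbounded Littlestone dimension.
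\end{abstract}

\section{Introduction}

A class of VC dimension $v$ has $O(T^v)$ labelings on $T$ instances, so a learner who knows the class and the instances can predict the labels online with $O(v\log T)$ mistakes. A learner who reaches the class only through an empirical risk minimization (ERM) oracle must also pay for inspecting it. In statistical learning one call is enough. We ask how many calls online prediction needs.

Attias, Hanneke and Ramaswami \cite{AHR25} (AHR25 below) recover all labelings with $O(T^{v+1})$ calls. For thresholds on an unknown order they do much better: a randomized learner needs only $O(\log T)$ expected calls and mistakes. They ask whether randomized learners are provably stronger than deterministic ones. Li \cite{Li26} answers this for thresholds, proving that deterministic mistakes plus calls can be forced up to $T-1$, and leaves classes beyond thresholds open. The threshold algorithm splits a linear order at a random pivot, and a general class has no order to split. For general VC classes we know of no earlier bound on mistakes plus calls better than the folklore $T^{1-\Theta(1/v)}$, obtained by listing the labelings of a random subsample.

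\paragraph{Every VC class needs only subpolynomially many calls.}
We give a randomized learner that makes $2^{O(\sqrt{\log T})}$ mistakes and weighted ERM calls on every class of fixed VC dimension. Its total cost stays $T^{o(1)}$ as long as $v=o(\log T/\log\log T)$. It needs the set of instances, but not their order of arrival.

\paragraph{The rate is optimal from dimension two on.}
In VC dimension one, $O(\log T)$ weighted calls and mistakes suffice. In dimension two they do not. For every $\delta>0$ there is $c>0$ such that a learner with $2^{c\sqrt{\log T}}$ calls can be forced to make $T^{1-\delta}$ mistakes, even with arbitrary real weights and a known arrival order. Raising the constant $c$ therefore takes the optimal mistake bound from nearly linear to subpolynomial.

\paragraph{Contributions.}
Write $M$ for the number of mistakes and $Q$ for the number of calls.
\begin{enumerate}[leftmargin=2em]
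\item \textbf{Weighted ERM (Theorem~\ref{thm:main}).} We determine the optimal mistake bound for budgets up to $T$, up to constants in the exponent. The minimax value of $M+Q$ is $2^{\Theta(\sqrt{\log T})}$ for each $v\ge2$.
\item \textbf{Consistency-type ERM (Theorem~\ref{thm:cons}).} For the oracle of \cite{Li26}, the optimal mistake bound is $T/Q^{1-o(1)}$ for each $v\ge1$. The minimax value of $M+Q$ is $T^{1/2+o(1)}$, and the exponent does not depend on $v$.
\item \textbf{The power of randomization (Theorems~\ref{thm:tri} and~\ref{thm:one}).} At the consistency interface we characterize the hereditary families on which randomization helps. At the weighted interface we prove a superpolynomial gap for each $v$, and an exponential gap for $v=1$.
\end{enumerate}

\paragraph{Techniques.}
The upper bound replaces the random pivot by a recursion on the size of the disagreement region. One level shrinks that region by a factor $K$, using $K^{O(v)}$ calls and only $4v$ recursive invocations. The lower bound hides the future of the target among random decoys. The decoys form a forest, which keeps the VC dimension at two however deep the construction is.

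\paragraph{Organization.}
Sections~\ref{sec:model} and~\ref{sec:results} give the model and the tradeoffs. Sections~\ref{sec:upper} and~\ref{sec:lower} state and outline the two bounds behind them. Section~\ref{sec:rand} compares deterministic and randomized learners, and Section~\ref{sec:open} discusses what remains. All proofs are in Appendices~\ref{app:upper}--\ref{app:rand}.

\subsection{Related work}

\emph{Oracle-based online learning.}
The transductive protocol goes back to \cite{BKM97}. Random playout \cite{CS11} attains regret $O(\sqrt{T\log|H|})$ for a class $H$ with $O(T)$ calls. Classes of Littlestone dimension $d$ are learnable with $2^{O(d)}$ mistakes and consistency calls \cite{AAD23,KS24}; this can exceed $T$ for a class of VC dimension one. Regret--query tradeoffs in the agnostic, non-transductive setting are studied in \cite{AHR26}.

\emph{Lower bounds for weighted ERM.}
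The closest earlier work is Wu's \cite{Wu26}. He shows that polynomially many calls cannot beat random playout when $\log|H|=T^\beta$ with $0<\beta<1$, and he obtains $\exp(\Omega(\log T/\log\log T))$ mistakes when $\log|H|=\Theta(\log^2T)$. Those classes have growing VC dimension. Our lower bound shares his architecture: a recursive splitting of time, a continuation embedded in a random mask, comparison concepts that outscore it, and a coupling with a run that cannot see it. His composition takes a product with a comparison set at each level. Constant dimension requires a different class and a different hiding argument.

\emph{Sources of the tools.}
Disagreement regions come from active learning \cite{CAL94}. Inductions over random tuples, with shattering probabilities in place of our survival probabilities, appear in \cite{Han12,GHMS23}. Treating a random sample and then its few survivors follows Clarkson \cite{Cla95}. Lemma~\ref{lem:plant} is in the spirit of privacy amplification by shuffling \cite{BBGN19}. Our deterministic lower bound uses the commit-and-replay method of \cite{AHR25,Li26}.

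\section{Model and conventions}\label{sec:model}

An instance of the problem consists of a set $X$ of $T$ points, a class $H\subseteq\{0,1\}^X$, a target in $H$, an enumeration $x_1,\dots,x_T$ of $X$, and an oracle. All are fixed before the learner's random choices. In round $t$ the learner may call the oracle, then predicts the label of $x_t$, and then sees it. The learner knows $X$, the enumeration, and a bound $v\ge1$ on the VC dimension, but does not know $H$. We identify concepts with subsets of $X$, and $\log$ is to base two.

\paragraph{Oracles.}
A \emph{weighted ERM oracle} maps $w\in\mathbb R^X$ to some $h\in H$ maximizing $w(h)=\sum_{x\in h}w(x)$, as in \cite{Wu26}. Integer weights express ordinary error minimization on a labeled sample with repetitions. The learner of Theorem~\ref{thm:upper} uses only such samples, of size $O(T^2)$. A \emph{consistency-type ERM oracle} maps a labeled sample to a consistent concept, or to $\bot$ if there is none. Both oracles return full label vectors.

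\paragraph{Quantifiers.}
Let $\Mw(T,Q)$ and $\Mc(T,Q)$ be the minimax expected numbers of mistakes for the two oracles. The minimum is over randomized learners with at most $Q$ expected calls on every instance, and the maximum is over instances of VC dimension at most $v$. The \emph{total cost} of a learner is its worst-case expectation of mistakes plus calls. Our upper bounds hold however the oracle chooses among legal answers. Our lower bounds use memoryless oracles.

\section{Main results}\label{sec:results}

\begin{theorem}[Weighted ERM]\label{thm:main}
Fix $v\ge2$. There are constants $A$ and $Q_0$ such that, for all large $T$ and all $Q_0\le Q\le T$,
\[
\Mw(T,Q)=
\begin{cases}
T\cdot2^{-\Theta(\log^2Q)}&\text{if }\log Q\le A\sqrt{\log T},\\[1mm]
2^{\Theta(\log T/\log Q+\log\log T)}&\text{if }\log Q\ge A\sqrt{\log T}.
\end{cases}
\]
All constants depend only on $v$.
\end{theorem}

For large $T$, a small error rate $\epsilon$ therefore costs $2^{\Theta(\sqrt{\log(1/\epsilon)})}$ calls. Polylogarithmically many mistakes cost $T^{\Theta(1/\log\log T)}$ calls.

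\begin{corollary}\label{cor:total}
With a weighted ERM oracle, the minimax total cost is $2^{\Theta(\sqrt{\log T})}$ for each fixed $v\ge2$. For all $v$ and $T$ it is at most $2^{O(\sqrt{v\log(2v)\log T})}$, with an absolute constant.
\end{corollary}

\begin{theorem}[Consistency-type ERM]\label{thm:cons}
Fix $v\ge1$. For $2\le Q\le T$,
\[
\Omega(T/Q)\ \le\ \Mc(T,Q)\ \le\ (T/Q)\cdot2^{O(\sqrt{\log Q})}.
\]
Hence the minimax total cost is $T^{1/2+o(1)}$.
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Oracle interface&Deterministic&Randomized\\
\midrule
Realizability bit only&$\Theta(T)$ \cite{AHR25}&$\Theta(T)$ \cite{AHR25,Li26}\\
Consistency-type ERM&$\Theta(T)$ \cite{Li26}&$T^{1/2+o(1)}$: Thm.~\ref{thm:cons}\\
Weighted ERM, $v\ge2$&$\Omega(\sqrt T)$: Thm.~\ref{thm:one}&$2^{\Theta(\sqrt{\log T})}$: Cor.~\ref{cor:total}\\
Weighted ERM, $v=1$&$\Omega(\sqrt T)$: Thm.~\ref{thm:one}&$\Theta(\log T)$: Thm.~\ref{thm:one}\\
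\bottomrule
\end{tabular}
\caption{Minimax total cost for an unknown class of fixed VC dimension $v$.}
\end{table}

\section{The randomized upper bound}\label{sec:upper}

One algorithm gives all the upper bounds of Section~\ref{sec:results}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $v\ge1$, $K\ge2$ and $D\ge1$ be integers, and put $\Lambda=2vKD$. Some randomized learner satisfies
\[
\E[M]\le C(4v)^D\big(TK^{-D}+v\log\Lambda\big)
\]
on every class of VC dimension at most $v$. On every run it makes at most $(4v)^D\Lambda^{Cv}$ weighted calls, or alternatively at most $K^D(4v)^D\Lambda^{Cv}$ consistency calls. It does not need the arrival order in advance.
\end{theorem}

\paragraph{Eliminating cells.}
A \emph{cell} is the part of the version space that satisfies some guessed labels. The recursive task is to predict so that, after a bounded number of mistakes, every cell of a given list is empty. The whole version space never becomes empty, so this bounds the mistakes of the entire run. Cells with tiny disagreement regions are emptied by weighted majority over one representative of each.

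\paragraph{One level.}
Split a cell by the labels of a random sample from its disagreement region. Each piece has small radius, though its disagreement region may be as large as before. A random $2v$-tuple of points is then unlikely to be flipped simultaneously by any concept of the piece (Lemma~\ref{lem:tuples}). It follows that flipping a random $(2v-1)$-tuple usually leaves a much smaller disagreement region. We empty a sample of these smaller cells recursively. The order in which cells become empty is fixed in advance, so almost all $(2v-1)$-tuples have then become impossible to flip. Repeating this $2v$ times reaches the empty tuple, and the piece itself is empty. Treating all cells of the list together takes two recursive invocations per repetition.

\section{The randomized lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $q_0$ with the following property. Let $D\ge1$, $q\ge\max\{q_0,2^D\}$ and $T\ge q^{40D}$ be integers. There is a distribution over instances of VC dimension at most two, with a fixed arrival order and a memoryless weighted ERM oracle, such that:
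\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item every learner limited to $q$ calls makes at least $2^D-1$ mistakes with probability at least $3/4$;
\item every learner limited to $2^D-2$ calls makes at least $T/q^{40D}$ mistakes with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\paragraph{The hard distribution.}
Time is cut into $2^D$ stages, which are the leaves of a binary tree. The target is a union of random blocks, one for each non-root node. Every other concept contains the target's blocks up to some stage and fills the later stages with decoy blocks.

\paragraph{Why the oracle cannot see ahead.}
Fix a weight vector. A concept of a later stage contains new blocks of the target, which the oracle cannot choose, and some much smaller decoys, which it can. Even with the best such decoys, its score has nearly the upper tail of a single random decoy (Lemma~\ref{lem:plant}). The current stage offers many independent decoys, and one of them wins. Each stage therefore causes a mistake, and a stage without a call causes many.

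\section{Consequences: when randomization helps}\label{sec:rand}

Call a family of nonempty finite classes \emph{hereditary} if it is closed under renaming points, deleting points and deleting concepts. We assume that it has classes on arbitrarily large domains. The learner knows the family.

\begin{theorem}[Trichotomy]\label{thm:tri}
For a hereditary family with a consistency-type ERM oracle, let $\mathrm{Det}(T)$ and $\mathrm{Rand}(T)$ be the deterministic and randomized minimax total costs.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If the Littlestone dimension is bounded, both are $O(1)$.
\item If the VC dimension is unbounded, both are $\Theta(T)$.
\item Otherwise $\mathrm{Det}(T)\ge T-1$ and $\mathrm{Rand}(T)\le\sqrt T\cdot2^{O(\sqrt{\log T})}$.
\end{enumerate}
\end{theorem}

The new ingredient is the randomized bound in (iii); the other parts combine known results. The next theorem gives the gaps at the weighted interface. It also shows that Theorem~\ref{thm:main} needs $v\ge2$.

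\begin{theorem}[Dimension one]\label{thm:one}
For classes of VC dimension at most one with a weighted ERM oracle, the randomized minimax total cost is $\Theta(\log T)$. Every deterministic learner has total cost at least $\lfloor\sqrt T\rfloor$.
\end{theorem}

\section{Discussion and open problems}\label{sec:open}

The results concern realizable labels, a known finite domain and an oblivious adversary. Three questions remain within this model.
\begin{itemize}
\item \textbf{Dependence on the dimension.} The constant multiplying $\sqrt{\log T}$ in Corollary~\ref{cor:total} lies between $\Omega(1)$ and $O(\sqrt{v\log v})$.
\item \textbf{Deterministic weighted ERM.} We do not know whether $\sqrt T$ is the right order. Our hard classes are trees, and we do not prove a polynomial bound for thresholds at this interface.
\item \textbf{Easy families.} Which families in case (iii) of Theorem~\ref{thm:tri} have polylogarithmic randomized cost, as thresholds do?
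\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection*{1. Cells and primitives}

A \emph{cell} is specified by a set $c\subseteq X\times\{0,1\}$. Let $V_t(c)$ be the set of concepts consistent with $c$ and with the first $t$ labeled examples. The cell is \emph{alive} at time $t$ if $V_t(c)\ne\varnothing$, and \emph{dead} otherwise. Let $\Dis_t(c)$ be the set of points on which two members of $V_t(c)$ differ. The sets $V_t(c)$ and $\Dis_t(c)$ decrease with $t$. For each $c$ they are determined by the instance.

Put $n_j=TK^{j-D}$ for $0\le j\le D$. The positive integer $\lambda$ is chosen at the end.

\begin{lemma}[Primitives]\label{lem:prim}
Let $c$ be a cell, $t$ a time not later than the present, and $0\le j<D$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item One call decides whether $V_t(c)$ is nonempty and, if so, finds a member.
\item A \emph{$j$-test} declares $c$ small or large. Except with probability $e^{-\lambda}$, ``small'' implies $|\Dis_t(c)|\le n_j$ and ``large'' implies $|\Dis_t(c)|>n_j/8$.
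\item If $|\Dis_t(c)|>n_j/8$, a \emph{draw} reports failure with probability at most $e^{-\lambda}$, and otherwise returns a uniform point of $\Dis_t(c)$.
\end{enumerate}
A test or draw takes $O(\lambda+D\log K)$ weighted calls or $O(\lambda K^D)$ consistency calls.
\end{lemma}

\begin{proof}
Part (a) is immediate, and a dead cell is declared small. Let $g\in V_t(c)$ and $R\subseteq X$. Form a sample with $T+1$ copies of each constraint defining $V_t(c)$ and one copy of $(x,1-g(x))$ for each $x\in R$. Any error minimizer lies in $V_t(c)$. It differs from $g$ on $R$ exactly when $R$ meets $\Dis_t(c)$, so one weighted call decides this. With a consistency oracle, two calls decide whether a single point lies in $\Dis_t(c)$.

Let $R$ consist of $K^{D-j}=T/n_j$ independent uniform points of $X$. It meets $\Dis_t(c)$ with probability at least $1-1/e$ if $|\Dis_t(c)|>n_j$, and at most $1/8$ if $|\Dis_t(c)|\le n_j/8$. A majority of $O(\lambda)$ trials gives (b). For (c), list $8\lambda K^{D-j}$ independent uniform points and return the first that lies in $\Dis_t(c)$. The weighted oracle finds it by binary search.
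\end{proof}

\subsection*{2. Two sampling lemmas}

\begin{lemma}[Few tuples lie in a common small set]\label{lem:tuples}
Let $m\ge2v$ be an integer. Let $\mathcal S$ be a family of subsets of a nonempty finite set $U$, of VC dimension at most $v$, each of size at most $|U|/(2m)$. The probability $\alpha$ that $2v$ independent uniform points of $U$ lie in a common member of $\mathcal S$ is at most $2(4ev/m)^v$.
\end{lemma}

\begin{proof}
Draw independent uniform points $z_1,\dots,z_m$. For $I\subseteq[m]$ of size $2v$, let $E_I$ be the event that $I=\{i:z_i\in S\}$ for some $S\in\mathcal S$. Given a member containing the points indexed by $I$, the other points all avoid it with probability at least $1/2$. Hence $\Pr(E_I)\ge\alpha/2$. By the Sauer--Shelah lemma, at most $(em/v)^v$ of these events hold at once. Therefore
\[
\frac\alpha2\Big(\frac m{2v}\Big)^{2v}\le\frac\alpha2\binom m{2v}\le\Big(\frac{em}v\Big)^v.\qedhere
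\]
\end{proof}

\begin{lemma}[Sampling a decreasing chain]\label{lem:chain}
Fix sets $L_0\supseteq L_1\supseteq\dots\supseteq L_k$ in a probability space and draw $s$ independent points. Except with probability $e^{-s\gamma}$, every $L_i$ of measure at least $\gamma$ contains a drawn point.
\end{lemma}

\begin{proof}
It suffices to hit the last set of measure at least $\gamma$.
\end{proof}

Set $m=2^{14}vK^2$. We also use the $\epsilon$-net theorem \cite{HW87,BEHW89}, applied to symmetric differences of concepts. It gives an integer $a=O(m(v\log m+\lambda))$ with the following property. For any distribution on $X$ and $a$ independent points from it, except with probability $e^{-\lambda}$, any two concepts that agree on these points differ on a set of measure at most $1/(2m)$. Finally set
\[
\gamma=\tfrac14(16K)^{-2v},\qquad s=\lambda/\gamma,\qquad W=s(a+1)^v,\qquad P=\lambda W.
\]

\subsection*{3. The learner}

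The procedure $\Elim(j,\mathcal C)$ receives a list of at most $P$ cells, each with current disagreement region of size at most $n_j$. It returns at once if no cell of the list is alive. Predictions are made only at level $0$.

\paragraph{Level $0$.}
Obtain one representative of each live cell and give it weight $1$. Predict by weighted majority \cite{LW94}, halving after each mistake the weights of the representatives that erred. Return after $M_0=3\lceil n_0+\log P\rceil$ mistakes.

\paragraph{Level $j\ge1$.}
Let $t_0$ be the present time.
\begin{enumerate}[leftmargin=2em]
\item Apply a $(j-1)$-test to each $c\in\mathcal C$. For each large $c$, put $U_c=\Dis_{t_0}(c)$ and draw $a$ points from $U_c$. List the labelings $p$ of these points for which $c\cup p$ is alive, and obtain $g_{c,p}\in V_{t_0}(c\cup p)$ for each. There are at most $(a+1)^v$ such labelings, and extending them one point at a time takes at most $2a(a+1)^v$ calls. For a tuple $z\in U_c^i$ define the cell
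\[
c[p,z]=c\cup p\cup\{(z_k,1-g_{c,p}(z_k)):1\le k\le i\}.
\]
\item For $i=2v-1,2v-2,\dots,0$, perform the following \emph{pass}.
\begin{enumerate}
\item For each large $c$ and each of its labelings $p$, draw $s$ uniform tuples $z\in U_c^i$. Apply a $(j-1)$-test to each $c[p,z]$ at the present time. Let $\mathcal D$ list those declared small, with multiplicity, together with the cells declared small in step 1. Then $|\mathcal D|\le PW$.
\item If $\mathcal D$ is nonempty, run $\Elim(j-1,\cdot)$ on $P$ independent uniform entries of $\mathcal D$.
\item Run $\Elim(j-1,\cdot)$ on the entries of $\mathcal D$ that are still alive.
\end{enumerate}
\end{enumerate}

The learner runs $\Elim(D,\{\varnothing\})$ until the sequence ends. If a draw reports failure, or step 2(c) finds more than $P$ live entries, or the top invocation returns, the learner makes no more calls and predicts $0$.

\subsection*{4. Analysis}

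Call a run \emph{successful} if no test, draw or $\epsilon$-net fails, and neither does any use of Lemma~\ref{lem:chain} in the next proof. Given a past without failures, each of these steps fails with probability at most $e^{-\lambda}$.

\begin{lemma}[Elimination]\label{lem:elim}
In a successful run, every invocation receives a valid input. If it returns, all cells of its input are dead.
\end{lemma}

\begin{proof}
The top input is valid because $n_D=T$. We show by induction on $j$ that an invocation with a valid input makes only valid recursive invocations and has the stated effect.

Let $j=0$. After $M_0$ mistakes the total weight is at most $P(3/4)^{M_0}<2^{-n_0}$. A cell that is still alive contains a concept that has made no error. The representative of the cell differs from that concept on at most $n_0$ points, so its weight is at least $2^{-n_0}$. Hence no cell is alive.

Let $j\ge1$. We first show that a completed pass kills every entry of $\mathcal D$. Each entry has a disagreement region of size at most $n_{j-1}$. Once $\mathcal D$ is formed, the sets of entries alive at later times are a fixed decreasing chain. Step 2(b) kills all sampled entries. By Lemma~\ref{lem:chain}, with $P$ samples and threshold $1/W$, at most $|\mathcal D|/W\le P$ entries remain alive. The input of step 2(c) is therefore valid, and that step kills them. In particular the cells declared small in step 1 die.

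Fix a large cell $c$ and one of its labelings $p$. Let $\alpha_i(t)$ be the fraction of $z\in U_c^i$ for which $c[p,z]$ is alive at time $t$. We claim that
\begin{equation}\label{eq:alpha}
\alpha_i(t)\le\tfrac12(16K)^{-i}
\end{equation}
holds for $i=2v$ at time $t_0$, and for $i<2v$ at the end of pass $i$.

For $i=2v$, consider the sets $h\triangle g_{c,p}$ with $h\in V_{t_0}(c\cup p)$. They lie in $U_c$ and form a family of VC dimension at most $v$. By the $\epsilon$-net property each has size at most $|U_c|/(2m)$. The cell $c[p,z]$ is alive exactly when one of them contains all of $z$. Lemma~\ref{lem:tuples} and the choice of $m$ give \eqref{eq:alpha}.

Now let pass $i$ begin at time $t$. Every $x\in\Dis_t(c[p,z])$ lies in $U_c$, and $c[p,(z,x)]$ is alive for such an $x$. Thus
\[
\E_z|\Dis_t(c[p,z])|\le|U_c|\,\alpha_{i+1}(t)\le n_j\,\alpha_{i+1}(t).
\]
Call $z$ \emph{light} if $|\Dis_t(c[p,z])|\le n_{j-1}/8$. By Markov's inequality, the fraction of tuples that are not light is at most $8K\alpha_{i+1}(t)\le\frac14(16K)^{-i}$. The cell of every sampled light tuple is declared small, so it is dead when the pass ends. The light tuples whose cells are alive at times $t,t+1,\dots$ form a decreasing chain, fixed before the tuples are drawn. By Lemma~\ref{lem:chain}, their fraction at the end of the pass is below $\gamma\le\frac14(16K)^{-i}$. Adding the two fractions proves \eqref{eq:alpha}.

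For $i=0$ there is only one tuple, so $\alpha_0\le1/2$ means that $c\cup p$ is dead. This holds for every $p$, so $c$ is dead.
\end{proof}

There are at most $2(4v)^D$ invocations. Each performs $(\lambda\Lambda)^{O(v)}$ primitives and other random steps. Take $\lambda=C_0\Lambda^2$ for a large absolute integer $C_0$. The run is then unsuccessful with probability at most
\[
2(4v)^D(\lambda\Lambda)^{O(v)}e^{-\lambda}\le K^{-D}.
\]
The bounds on calls follow from Lemma~\ref{lem:prim} and hold on every run.

The target keeps the cell $\varnothing$ alive, so in a successful run the top invocation never returns. All predictions are then made inside at most $(4v)^D$ invocations of level $0$. Hence $\E[M]\le(4v)^DM_0+TK^{-D}$. Since $M_0=O(TK^{-D}+v\log\Lambda)$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection*{1. The hard distribution}

Throughout, $q$ is large and $D\le\log q$. Set
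\[
N=q^8,\qquad m=q^9,\qquad G=q^{35D},\qquad b=\Big\lfloor\frac T{2^DG}\Big\rfloor\ge q^{4D}.
\]
Let $n_j=m^{D-1-j}$ for $0\le j<D$, and let $n_D=0$.

\emph{Nodes} are binary strings $u$ of length $|u|\le D$. \emph{Stages} are the leaves, numbered $0,\dots,2^D-1$ in lexicographic order. Cut the arrival sequence into consecutive parts $X_t$ of $bG$ points, one for each stage. Leftover points come last and belong to no concept. Partition each $X_t$ uniformly at random into $G$ numbered \emph{bundles} of $b$ points.

A \emph{$(u,n)$-block} consists of $n$ bundles drawn uniformly with replacement from $X_t$, for each stage $t$ under $u$. Draw the following blocks independently.
\begin{itemize}
\item For each non-root node $u$, a \emph{true block} $F_u$. It is a $(u,n_{|u|-1}-n_{|u|})$-block. For a leaf $t$, the block $F_t$ is a single bundle.
\item For each node $u$ that ends in $1$ and has $i-1$ zeros, and each $\alpha\in[N]^i$, a \emph{decoy} $B_{u,\alpha}$. It is a $(u,n_{|u|-1})$-block.
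\end{itemize}

A node and its true block are \emph{entered} at the first stage under the node. Suppose the string $t$ of a stage has zeros in positions $j_1<\dots<j_\ell$. Its \emph{pending nodes} are $u_i=t_1\cdots t_{j_i-1}1$ for $1\le i\le\ell$. Their subtrees partition the later stages, with $u_\ell$ coming first in time. For $a\in[N]^\ell$ define the concept
\[
h_{t,a}=y_t\cup\bigcup_{i=1}^{\ell}B_{u_i,(a_1,\dots,a_i)},
\]
where $y_t$ is the union of the true blocks entered at stages up to $t$. The class consists of all $h_{t,a}$, and $H_{\le t}$ denotes those of stage at most $t$. The target is the unique concept of the last stage, which is the union of all true blocks.

The \emph{score} of a concept under $w$ is the sum of the weights of its bundles, counted with multiplicity. The oracle returns the concept of highest score, breaking ties by the smallest stage and then the smallest $a$.

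There are at most $2^DN^D\le q^{9D}$ indices $(t,a)$, and at most $q^{17D}$ bundles are drawn. Let $\mathcal E$ be the event that no bundle is drawn twice. Then $\Pr(\mathcal E)\ge1-q^{34D}/G\ge1-1/q$. On $\mathcal E$ the score of $h$ equals $w(h)$, so the oracle is legal. The hard distribution is this construction conditioned on $\mathcal E$. We compute probabilities without the conditioning and count the complement of $\mathcal E$ as a failure.

\begin{lemma}[Dimension]
On $\mathcal E$, the class has VC dimension at most two.
\end{lemma}

\begin{proof}
The sets $y_t$ form a chain, so no two points of true blocks are shattered. For $\alpha\in[N]^i$ with $i\ge2$, define the parent of $B_{u,\alpha}$ as follows: cut $u$ after its last zero, change that zero to one, and drop the last entry of $\alpha$. This makes the decoys a forest, and the decoys of any concept form a path from a root. For two decoy points, either one implies the other or they never occur together, so they are not shattered. Among any three points that belong to blocks, two are of the same kind.
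\end{proof}

\subsection*{2. The best of a few terms hides in a long sum}

\begin{lemma}[Planting]\label{lem:plant}
Let $\xi_1,\dots,\xi_S,\xi'_1,\dots,\xi'_R$ be independent copies of a finitely supported real random variable. For every real $x$,
\[
\Pr\Big(\sum_{k<S}\xi_k+\max_{r\le R}\xi'_r>x\Big)\le2\Pr\Big(\sum_{k\le S}\xi_k>x\Big)+Re^{-S/(3R)}.
\]
\end{lemma}

\begin{proof}
The maximum has a density $\varphi$ with respect to the law of $\xi_1$, with $0\le\varphi\le R$ and $\E\varphi(\xi_1)=1$. Let $I$ be the indicator of $\sum_{k\le S}\xi_k>x$. The left side equals $\E[I\varphi(\xi_S)]$. By symmetry it equals $\E[IL]$, where $L=\frac1S\sum_k\varphi(\xi_k)$. We have $L\le R$, and the Chernoff bound gives $\Pr(L>2)\le e^{-S/(3R)}$. Finally $\E[IL]\le2\E[I]+R\Pr(L>2)$.
\end{proof}

\subsection*{3. Reference runs}

Fix the learner's random bits. We may assume that it respects its call limit and makes all predictions on every transcript, including inconsistent ones. Also fix the partition into bundles until the proof of part (b).

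For $t\ge1$, let $\tau_t$ be the first point of the sequence that lies in a true block entered at stage $t$. Then $\tau_t\in X_t$, and the target agrees with $y_{t-1}$ on all points before $\tau_t$.

In the \emph{reference run} $\mathcal R_t$, all labels are given by $y_t$. A call is answered by the highest-scoring member of $H_{\le s}$, with ties broken as before. Here $s\le t$ is the largest stage such that $\tau_s$ has already been labeled, and $s=0$ if there is none. The run $\mathcal R_t$ depends only on the blocks that occur in $H_{\le t}$.

\begin{lemma}[Later stages are hidden]\label{lem:hide}
Fix $t$. With probability at least $1-2q^{-2}$, for every query of $\mathcal R_t$, some concept of stage $t$ scores at least as much as every concept of every later stage.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_\ell$ be the pending nodes of $t$. Fix $i\le\ell$ and a weight vector $w$. For $\pi\in[N]^{i-1}$, let $\beta_\pi$ be the total score of the blocks of $y_t$ and the decoys $B_{u_k,(\pi_1,\dots,\pi_k)}$ with $k<i$. Let $Z$ be the total score of new independent $(u_k,n_{|u_k|-1})$-blocks, one for each $k=i,\dots,\ell$. Write $\Pr_Z$ for probability over these new blocks only. Put $\eta=q^{-5}$, and let $\theta=\theta_i(w)$ be the least real number satisfying the first inequality in
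\begin{equation}\label{eq:theta}
\sum_\pi{\Pr}_Z(\beta_\pi+Z>\theta)\ \le\ \eta\ \le\ \sum_\pi{\Pr}_Z(\beta_\pi+Z\ge\theta).
\end{equation}
The second inequality follows from minimality. We show that stage $t$ reaches $\theta$ and that no stage under $u_i$ exceeds it.

\emph{Step 1: stage $t$ reaches $\theta$.}
Fix a list $\iota$ of at most $q$ indices of concepts in $H_{\le t}$. Run the learner with labels $y_t$ and answer its first calls by the concepts of $\iota$. Let $w^\iota$ be its next query, or $0$ if there is none. Every query of $\mathcal R_t$ equals $w^\iota$ for some list, and there are at most $q^{10Dq}$ lists.

Condition on the true blocks, the decoys at $u_1,\dots,u_{i-1}$, and the decoys occurring in $\iota$. This fixes $w=w^\iota$, all $\beta_\pi$, and $\theta$. For $(\pi,a)\in[N]^{i-1}\times[N]$, consider the concept $h_{t,(\pi,a,1,\dots,1)}$. Different pairs use different decoys at $u_i,\dots,u_\ell$. Any concept that uses one of these decoys also uses $B_{u_i,(\pi,a)}$, and a concept uses at most one decoy at $u_i$. So for all but $q$ pairs, none of these decoys has been conditioned on. The scores for the remaining pairs are independent, and each is distributed as $\beta_\pi+Z$. By \eqref{eq:theta}, they all fall below $\theta$ with probability at most $e^{-\eta(N-q)}\le e^{-q^3/2}$. Over all $i$ and $\iota$, the failure probability is at most
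\begin{equation}\label{eq:fail1}
D\,q^{10Dq}e^{-q^3/2}.
\end{equation}

\emph{Step 2: later stages do not exceed $\theta$.}
Now condition instead on all blocks occurring in $H_{\le t}$. This fixes $\mathcal R_t$. Fix one of its queries $w$, which also fixes all $\beta_\pi$ and $\theta$. Fix $\pi$ and a stage $t'$ under $u_i$. The first $i-1$ pending nodes of $t'$ are $u_1,\dots,u_{i-1}$, and the others lie strictly below $u_i$.

If $a$ begins with $\pi$, the score of $h_{t',a}$ is the sum of three terms: $\beta_\pi$, the score of the true blocks entered at stages $t+1,\dots,t'$, and the score of its decoys strictly below $u_i$. None of the blocks in the last two terms occurs in $H_{\le t}$. By telescoping, these true blocks supply the following numbers of independent uniform bundles:
\begin{itemize}
\item $n_{|u_k|-1}$ in each stage under $u_k$, for $k>i$;
\item $n_{|u_i|-1}$ in each stage under $u_i$ up to and including $t'$;
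\item $n_{|u_i|-1}-n_{|u'|-1}$ in each stage under a pending node $u'$ of $t'$ below $u_i$.
\end{itemize}
In the last case put $g=|u'|-|u_i|\ge1$. The bundles there amount to $m^g-1$ independent $(u',n_{|u'|-1})$-blocks. The concept adds one decoy of the same distribution, chosen among at most $N^g$ decoys at $u'$ whose index begins with $\pi$. Bound the score of that decoy by the best of these. The resulting sums are independent for different $u'$.

Apply Lemma~\ref{lem:plant} to each of the at most $D$ nodes $u'$ in turn, conditioning on all other terms. Here $S=m^g$ and $R\le N^g$, so $S/R\ge q$. Once every maximum has been replaced by one independent block, the total is distributed as $\beta_\pi+Z$. Therefore
\[
\Pr\big(\text{some $h_{t',a}$ with prefix $\pi$ scores above }\theta\big)
\le2^D\Big({\Pr}_Z(\beta_\pi+Z>\theta)+N^De^{-q/3}\Big).
\]
Sum over $\pi$ using \eqref{eq:theta}. Then sum over the at most $q$ stages $t'>t$, each of which determines $i$, and over the at most $q$ queries. The failure probability is at most
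\begin{equation}\label{eq:fail2}
q^3\big(\eta+N^{2D}e^{-q/3}\big).
\end{equation}
Since $D\le\log q$, the sum of \eqref{eq:fail1} and \eqref{eq:fail2} is at most $2q^{-2}$ for large $q$.
\end{proof}

Let $\mathcal G$ be the event that $\mathcal E$ holds and the conclusion of Lemma~\ref{lem:hide} holds for all $t$. Then $\Pr(\mathcal G)\ge1-3/q$.

\begin{lemma}[Replay]\label{lem:replay}
On $\mathcal G$, for each stage $t\ge1$, the real run agrees with $\mathcal R_{t-1}$ up to and including the prediction on $\tau_t$.
\end{lemma}

\begin{proof}
Use induction on $t$. The two runs use the same labels before $\tau_t$. For $t\ge2$, the runs $\mathcal R_{t-1}$ and $\mathcal R_{t-2}$ agree up to the prediction on $\tau_{t-1}$, and by induction so does the real run. After $\tau_{t-1}$ is labeled, or from the start if $t=1$, the run $\mathcal R_{t-1}$ answers from $H_{\le t-1}$. By Lemma~\ref{lem:hide} and the tie-breaking rule, these are the answers of the real oracle.
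\end{proof}

\subsection*{4. Counting mistakes}

\paragraph{Proof of (a).}
Suppose that $\mathcal G$ holds and the real run makes no mistake in $X_t$, where $t\ge1$. The target labels $\tau_t$ by $1$, and on $\mathcal E$ the set $y_{t-1}$ labels it by $0$. By Lemma~\ref{lem:replay}, the first mistake of $\mathcal R_{t-1}$ in $X_t$ is at $\tau_t$.

The location of the first mistake of $\mathcal R_{t-1}$ in $X_t$ is independent of the true blocks entered at stage $t$. Those blocks have at most $n_0$ bundles in $X_t$, so they contain that location with probability at most $n_0/G\le q^{-2}$. Hence, with probability at least $1-4/q$, the event $\mathcal E$ holds and each of the stages $1,\dots,2^D-1$ contains a mistake.

\paragraph{Proof of (b).}
For each $t\ge1$, consider the period from the labeling of $\tau_t$ to the last prediction in $X_t$. These $2^D-1$ periods are disjoint, so one of them contains no call. On $\mathcal G$, for that $t$, every answer received before the last prediction in $X_t$ belongs to $H_{\le t-1}$.

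We now use the randomness of the partition. Fix $t\ge1$ and a list $\iota$ of at most $q$ indices from $H_{\le t-1}$. Consider the run with the target's labels in which calls are answered from $\iota$, and by $\varnothing$ once $\iota$ is exhausted. Condition on the numbers of all drawn bundles, assuming $\mathcal E$, and on the point sets of all drawn bundles other than $F_t$. This fixes all answers and all labels before $X_t$. The set $F_t$ is a uniform $b$-subset of a set of at least $bG/2$ points.

Each prediction in this run is a function of the earlier labels. The set of mistakes in $X_t$ therefore determines the labels on $X_t$, and hence determines $F_t$. The probability of at most $b/2$ mistakes in $X_t$ is at most
\[
\frac{\sum_{k\le b/2}\binom{bG}k}{\binom{\lceil bG/2\rceil}b}\le\frac{(2eG)^{b/2}}{(G/2)^b}\le2^{-b}.
\]
A union bound over $t$ and $\iota$ gives $q^{10Dq+1}2^{-b}\le1/q$. So with probability at least $1-4/q$, the event $\mathcal E$ holds and the real run makes at least $b/2\ge T/q^{40D}$ mistakes.

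Averaging over the learner's random bits and conditioning on $\mathcal E$ completes both parts.\qed

\section{Proof of Theorem~\ref{thm:main}, Corollary~\ref{cor:total} and Theorem~\ref{thm:cons}}\label{app:trade}

We use the standard bound
\begin{equation}\label{eq:known}
\Mw(T,Q),\ \Mc(T,Q)\ \ge\ \tfrac12\lfloor\log(T+1)\rfloor .
\end{equation}
To see it, take thresholds on $2^d-1\le T$ points in a known order. Present the points level by level in a balanced search tree, and choose the threshold uniformly. Each of the $d$ levels contains a label that is a fair coin given the past.

\subsection*{1. Theorem~\ref{thm:main}}

\emph{Upper bounds.}
Take $K=\lfloor Q^c\rfloor$ and $D=\lfloor c\log Q\rfloor$ for a small $c=c(v)>0$. For $Q\ge Q_0$, Theorem~\ref{thm:upper} uses at most $Q$ calls and gives
\[
\E[M]\le T\cdot2^{-c'\log^2Q}+Q
\]
for some $c'=c'(v)>0$. Choose $A\ge1$ so that $\log Q\ge A\sqrt{\log T}$ implies $D'=\lceil\log T/\log K\rceil\le D$. In that range use depth $D'$ instead, which gives $\E[M]\le2^{O(\log T/\log Q)}\log T$. In the other range decrease $c'$ so that $c'A^2\le1/2$. The first term of the display is then at least $\sqrt T\ge Q$, so $\E[M]\le T\cdot2^{-\Omega(\log^2Q)}$.

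\emph{Lower bounds.}
A learner with at most $Q$ expected calls exceeds $8Q$ calls with probability at most $1/8$. We apply Theorem~\ref{thm:lower} to the learner truncated at that point. Its conclusion then holds for the original learner with probability at least $5/8$.

For the first range, take the least $D$ with $2^D\ge\max\{q_0,8Q+2\}$ and put $q=2^D$. If $T\ge q^{40D}$, part (b) gives $\E[M]\ge\frac12T\cdot2^{-40D^2}$. Otherwise this inequality follows from \eqref{eq:known}.

For the second range, take $q=\lceil8Q\rceil$ and $D=\lfloor\log T/(40\log q)\rfloor$. Then $2^D\le q$, because $\log^2q\ge\log T$. Part (a) gives $\E[M]\ge(2^D-1)/2$, which is trivial if $D=0$. The larger of this bound and \eqref{eq:known} is $2^{\Omega(\log T/\log Q+\log\log T)}$.\qed

\subsection*{2. Corollary~\ref{cor:total}}

By Theorem~\ref{thm:main}, for a small $c>0$, a budget of $2^{c\sqrt{\log T}}$ calls forces at least $\sqrt T$ expected mistakes. This gives the lower bound.

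For the upper bound put $L=\sqrt{v\log(2v)\log T}$. If $L\ge\log T$, make no calls. Otherwise $L\ge v\log(2v)$. Take $D=\lceil L/\log(2v)\rceil$ and $K=\lceil T^{1/D}\rceil$ in Theorem~\ref{thm:upper}. Then $TK^{-D}\le1$, $D\log(4v)=O(L)$, $v\log K\le v+L$, and $v\log(2vD)\le v\log(2v^2)+D=O(L)$.\qed

\subsection*{3. Theorem~\ref{thm:cons}}

\emph{Upper bound.}
For bounded $Q$ the claim is trivial. For large $Q$, let $D=\lceil\sqrt{\log Q}\rceil$, and let $K$ be the largest integer with $K^D(4v)^D(2vKD)^{Cv}\le Q$. Then $2\le K\le2^{\sqrt{\log Q}}$. Since $2K$ violates the inequality, $K^D\ge Q\cdot2^{-O(\sqrt{\log Q})}$. Apply Theorem~\ref{thm:upper} and use $T/Q\ge1$.

\emph{Lower bound.}
Put $q=\lceil8Q\rceil$ and $k=32q$. If $q>T/2$, use \eqref{eq:known}. Otherwise give each point an independent uniform colour in $[k]$. Let $I_t$ be the set of points among $x_1,\dots,x_t$ that have the colour of $x_t$. The class $\{\varnothing,I_1,\dots,I_T\}$ has VC dimension at most one. The target is the set of points of colour $1$.

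On a sample without positive points the oracle returns $\varnothing$. Otherwise the call \emph{names} its last positive point $x_t$. The oracle returns $I_t$ if this is consistent, and $\bot$ if not. This is legal, because every concept containing $x_t$ agrees with $I_t$ on $x_1,\dots,x_t$.

Strengthen the feedback as follows. If the named point has a colour other than $1$, reveal that colour and all its points. If it has colour $1$ and has already been labeled, the answer is determined by the past labels. If it has colour $1$ and has not been labeled, stop counting mistakes. Also stop counting at call $q+1$, which occurs with probability at most $1/8$.

Before the stop, conditional on the history, the points that are neither labeled nor revealed have independent uniform colours among the unrevealed ones. There are at least $k-q$ such colours, including colour $1$. Each call therefore names an unlabeled point of colour $1$ with probability at most $1/(k-q)$. It newly reveals a given unlabeled point, other than the named one, with probability at most $1/(k-q)$. At most $q$ points are named. The expected number of predictions made on unrevealed points before the stop is thus at least
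\[
T\Big(1-\frac18-\frac{2q}{k-q}\Big)-q\ \ge\ \frac T4.
\]
Each is wrong with conditional probability at least $1/k$, so $\E[M]\ge T/(128q)$.\qed

\section{Proof of Theorems~\ref{thm:tri} and~\ref{thm:one}}\label{app:rand}

\subsection*{1. Theorem~\ref{thm:tri}}

For (i), the deterministic learner of \cite{KS24} makes $O(256^d)$ mistakes and calls in Littlestone dimension $d$. For (ii), the family contains $\{0,1\}^X$, on which a uniform target forces $T/2$ expected mistakes. A learner without calls has cost at most $T$.

For (iii), a class of Littlestone dimension $d$ contains a threshold class on $\lfloor\log d\rfloor$ points; this is due to Shelah and Hodges, see \cite{ALMM19}. By heredity, the family contains the nonempty prefixes of every order on $T$ points. By \cite[Theorem~3.1]{Li26}, every deterministic learner has $M+Q\ge T-1$ on one of these classes. The randomized bound is Theorem~\ref{thm:cons} with $Q=\sqrt T$.\qed

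\subsection*{2. Theorem~\ref{thm:one}: randomized learners}

The lower bound is \eqref{eq:known}. For the upper bound the learner works in phases. Let $V$ be the version space at the start of a phase. Large weights let the oracle optimize over $V$, with any further labels prescribed. Obtain a member of $V$, and flip labels for this phase so that this member is $\varnothing$. Put $V^x=\{h\in V:x\in h\}$. No pair of points is shattered, so any two sets $V^x$ are nested or disjoint.

Give the points the weights $2^{-1},2^{-2},\dots$ in uniformly random order and maximize over $V$. If the answer $h$ is empty, all labels are known. Otherwise the heaviest point $x$ of $h$ is uniform in the disagreement region of $V$. Next find $h'\in V^x$ minimizing $|h\cap h'|$. The sets $V^z$ with $z\in h$ form a chain, so some member of $V^x$ avoids all those that are strictly inside $V^x$. Hence $h\cap h'=\{z:V^x\subseteq V^z\}$.

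Predict with $h\cap h'$, and end the phase at the first mistake, say on $z$. If the label of $z$ is $0$, all of $V^x$ is eliminated. If it is $1$, the survivors lie in $V^z$, which is inside $V^x$ or disjoint from it. In both cases $x$ has left the disagreement region. The times at which points leave that region are fixed by the instance. Its expected size therefore at least halves from one phase to the next, counting it as zero if there is no next phase. The expected number of phases is $O(\log T)$, and each costs at most three calls and one mistake.

\subsection*{3. Theorem~\ref{thm:one}: deterministic learners}

Let $b=\lfloor\sqrt T\rfloor$. We simulate the learner while maintaining a set $Y$ of positive points, a set $F$ of free points, and a list of concepts. Initially $Y$ and the list are empty and $F=X$.
\begin{itemize}
\item On a query $w$, choose $P\subseteq F$ of maximum weight subject to $|P|\le b-|Y|$. Append $Y\cup P$ to the list and remove $P$ from $F$. The points of $P$ will be labeled $0$. Return the earliest listed concept of maximum weight.
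\item When a free point arrives, label it opposite to the prediction and remove it from $F$. Add it to $Y$ if its label is $1$.
\end{itemize}
Each of these events costs a call or a mistake and removes at most $b$ free points. Since $b^2\le T$, at least $b$ events occur. After the $b$-th, append $Y$ to the list and take it as the target. The list is the class.

All concepts have size at most $b$. A concept appended after a query therefore has the form $Y\cup P'$ with $P'\subseteq F$ and $|P'|\le b-|Y|$, where $Y$ and $F$ are taken just before that query. It does not outweigh the concept appended at that query. So all recorded answers agree with the memoryless oracle that returns the earliest maximizer in the final list. The deterministic learner repeats the simulated run on this fixed instance, and $M+Q\ge b$.

The concepts form a chain on the points of the target, and every other point belongs to at most one concept. No pair is shattered, so the VC dimension is at most one.\qed

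\end{document}
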